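# PREDICT BY REWEIGHTING: A SHORT PROOF OF THE POINT-CE EXCESS-RISK THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The POINT output head predicts categorical and continuous targets through a distribution over labeled support rows. Its main theorem states that the excess risk of one cross-entropy objective, POINT-CE, controls both classification log loss and the error of the regression mean. The original proof combines Gibbs' inequality, the log-sum inequality, a convex-hull argument, and Pinsker's inequality. We prove the whole theorem, with the same constants, by substituting weights into one consequence of $\log t\le t-1$. Constant weights give consistency, class ratios give the classification bound, and the quadratic $1+x+x^2/3$ gives the regression bound. The only other analytic input is a scalar inequality of Delyon, which we verify by taking one derivative. The proof covers vector-valued targets and the boundary of the simplex.

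## 1 INTRODUCTION

Tabular in-context learners usually have separate output heads for classification and regression. Anonymous (2026) replaces them with POINT, which assigns probabilities to support rows and averages their labels. The justification is Theorem 4.1 of that paper, on conditional Fisher consistency and excess risk. It identifies the population minimizer of the training loss and bounds the error on both tasks by the excess of that loss.

The original proof is brief because it quotes its one substantial step, Pinsker's inequality. The regression bound with labels in $\{0,1\}$ *is* Pinsker's inequality, so a simplification must prove that step as well. We therefore ask: *can both guarantees be derived from first principles by the same calculation?*

Our answer is to multiply each predicted probability by a weight. No such correction can gain more than the excess risk, so every choice of weights gives a lower bound on it. Each task then needs only a suitable choice. The contributions are as follows:

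- We prove the theorem at full strength by three substitutions into one inequality.
- We reach the sharp regression constant without total variation, reduction to two outcomes, Hoeffding's lemma, or an integral representation.
- We show that the same calculation gives a variance-sensitive version of the Wasserstein guarantee for POINT.

## 2 RELATED WORK

**Cross-entropy for regression.** Theorem 4.1 below is due to Anonymous (2026). Earlier, Imani et al. (2026) characterized the minimizer of the histogram loss and bounded a squared difference of means by KL divergence.

**Proofs of Pinsker's inequality.** The textbook proof reduces to two outcomes (Cover & Thomas, 2006, Lemma 11.6.1). A second combines the Donsker–Varadhan formula with Hoeffding's lemma (Boucheron et al., 2013); Anonymous (2026, Proposition A.4) uses it for scalar means. A third applies weighted Cauchy–Schwarz to a pointwise lower bound on relative entropy (Kemperman, 1969; see also Gilardoni, 2010). Schmitt (2026, Section 5) gives a recent short version of it. Nishiyama & Sason (2020) integrate a $\chi^2$-divergence along a mixture path. Section 5 compares these routes with ours.

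**Variational bounds and quadratic weights.** Both of our ingredients are known. Lemma 3.1 is the elementary direction of the variational formula for KL, in the form used by Nguyen et al. (2010). Deducing data processing from it, as we do for classification, is standard. Agrawal & Horel (2021) obtain Pinsker-type bounds from such formulas by analyzing convex conjugates. Lemma 3.2 comes from martingale concentration (Delyon, 2009), and its coefficients also appear with a change of measure in PAC-Bayes bounds (Wang et al., 2015). Our contribution is to use Delyon's quadratic directly as the weight, so that the sharp regression bound becomes a substitution.

## 3 A SHARED REWEIGHTING INEQUALITY

### 3.1 SUPPORT DISTRIBUTIONS AND THEIR RISK

Fix a context with support targets $y_1,\dots,y_S\in\mathbb R^m$ and a random query target $Y$. Every expectation is conditional on this context. A *teacher* assigns to $Y$ a probability vector $q(Y)$ on the rows. For a predicted probability vector $p$, define

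$$
\mathcal R(p)=\mathbb E\Big[-\sum_i q_i(Y)\log p_i\Big],\qquad
\pi_i=\mathbb E[q_i(Y)],\qquad
D=\max_{i,j}\|y_i-y_j\|_2 .
$$

The teacher *preserves the target* if $\sum_i q_i(Y)y_i=Y$ almost surely.

In classification, targets are one-hot vectors and row $i$ has class $C_i$. Write $P^*$ for the law of the query class and $P_p(c)=\sum_{i:C_i=c}p_i$. The POINT teacher is uniform on the rows of the query class, so it preserves the target whenever that class is present.

Logarithms are natural. Terms with a zero coefficient vanish, including $0\log0$ and $0\cdot\infty$.

### 3.2 TWO ELEMENTARY INEQUALITIES

**Lemma 3.1 (Reweighting).** *Let $\pi,p$ be probability vectors and let $w_i\ge0$. Suppose that $p_iw_i>0$ whenever $\pi_i>0$. Then*

$$
\mathrm{KL}(\pi\|p)\ \ge\ \sum_i\pi_i\log w_i-\sum_i p_i(w_i-1). \tag{1}
$$

**Lemma 3.2 (Delyon's quadratic).** *For every real $x$, the number $w(x)=1+x+x^2/3$ is positive, and*

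$$
\log w(x)\ \ge\ x-x^2/6. \tag{2}
$$

Both are proved in Appendix A.1.

**Why this quadratic?** If $\log(1+x+ax^2)\ge x-bx^2$, then using this weight in (1) incurs quadratic costs $b$ and $a$ in the two sums. We want $a+b=1/2$. Since

$$
\log(1+x+ax^2)=x-(\tfrac12-a)x^2+(\tfrac13-a)x^3+O(x^4),
$$

this is possible for both signs of $x$ only if $a=1/3$.

## 4 WHY ONE INEQUALITY COVERS BOTH TASKS

### 4.1 CONSISTENCY AND EXCESS RISK

**Theorem 4.1 (Anonymous, 2026).** *The unique minimizer of $\mathcal R$ on the simplex is $\pi$, and every $p$ satisfies*

$$
\mathcal R(p)-\mathcal R(\pi)=\mathrm{KL}(\pi\|p)=:\varepsilon(p), \tag{3}
$$

$$
\Big\|\sum_i(p_i-\pi_i)y_i\Big\|_2^2\le\frac{D^2}{2}\,\varepsilon(p). \tag{4}
$$

*A target-preserving teacher has $\sum_i\pi_iy_i=\mathbb E[Y]$. In classification, when the support contains every possible query class,*

$$
\mathrm{KL}(P^*\|P_p)\le\varepsilon(p). \tag{5}
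$$

Appendix A.2 gives the proof. It applies (1) with $w_i=1$ for the minimizer and with $w_i=P^*(C_i)/P_p(C_i)$ for classification. For regression it takes $w_i=w(x_i)$, where $x_i$ is a centered and scaled coordinate of $y_i$ in the direction of the error.

**Out-of-hull targets.** Suppose the teacher instead preserves $\Pi(Y)$, the projection of an integrable $Y$ onto the convex hull of the support targets. Then $\sum_i\pi_iy_i=\mathbb E[\Pi(Y)]$. Since (4) holds for every teacher, the triangle inequality also recovers Equation 10 of the original paper:

$$
\Big\|\sum_ip_iy_i-\mathbb E[Y]\Big\|_2\le D\sqrt{\varepsilon(p)/2}+\big\|\mathbb E[\Pi(Y)-Y]\big\|_2 .
$$

### 4.2 FROM MEANS TO PREDICTIVE DISTRIBUTIONS

Keeping the quadratic terms in the proof replaces the diameter by a variance. This consequence is not needed for Theorem 4.1.

**Corollary 4.2 (Variance-sensitive transfer).** *Let $Y$ be scalar and integrable with law $F^*$. Put $F_p=\sum_ip_i\delta_{y_i}$ and $\epsilon_S=\mathbb E\sum_iq_i(Y)|y_i-Y|$. Let $V$ be the variance of the support targets under $(\pi+2p)/3$. Then*

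$$
W_1(F_p,F^*)\le\sqrt{2V\varepsilon(p)}+\epsilon_S\le D\sqrt{\varepsilon(p)/2}+\epsilon_S. \tag{6}
$$

The outer bound is Equation 13 of Anonymous (2026), on which that paper's pinball guarantee rests. The first bound is of the weighted Pinsker type studied by Bolley & Villani (2005). Appendix A.3 gives the proof.

## 5 COMPARISON WITH EXISTING PROOFS

Every route obtains (3) by linearity. Table 1 lists the remaining work.

Table 1: Ingredients of a self-contained proof of Theorem 4.1.

| Route | Classification | Regression |
|---|---|---|
| Original | Log-sum | Positive and negative parts of $p-\pi$, hull diameter, and a proof of Pinsker's inequality |
| Binary reduction | Log-sum | Reduction to two outcomes, then the two-variable bound $\mathrm{kl}(a\Vert b)\ge2(a-b)^2$ |
| Exponential tilting | Variational bound | The same bound, then a proof of Hoeffding's lemma |
| Kemperman; Schmitt | Log-sum | A pointwise bound (two derivatives, or an integral and Jensen), then weighted Cauchy–Schwarz |
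| Mixture path | Log-sum | An integral representation, a $\chi^2$ lower bound, and integration |
| **This paper** | Inequality (1) | The same inequality, then the sign of $x^3$ |

Binary reduction first builds a pair of two-point distributions and then proves the theorem for that pair. We work on the original rows, and our scalar estimate has one variable and involves no probabilities.

Exponential weights make the first sum in (1) easy but leave a moment-generating function in the second. The quadratic weight leaves only first and second moments.

Kemperman's route is the closest algebraically. Inserting (2) into the row inequality (7) below gives

$$
\pi_i\log\frac{\pi_i}{p_i}-\pi_i+p_i\ \ge\ (\pi_i-p_i)x-\frac{\pi_i+2p_i}{6}\,x^2 .
$$

The maximum of the right side over $x$ is his pointwise bound, $3(\pi_i-p_i)^2/(2\pi_i+4p_i)$. Weighted Cauchy–Schwarz is then needed to remove the denominators. Choosing $x$ from the labels means these denominators never arise.

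## 6 CONCLUSION

The consistency, classification, and regression guarantees of POINT-CE are three instances of one reweighting inequality. The tasks share a proof as well as a loss, and differ only in the weights substituted.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A PROOFS

### A.1 THE TWO INEQUALITIES

*Proof of Lemma 3.1.* Every row satisfies

$$
\pi_i\log\frac{\pi_i}{p_i}\ \ge\ \pi_i\log w_i+\pi_i-p_iw_i. \tag{7}
$$

For $\pi_i>0$, this is $\log t\le t-1$ at $t=p_iw_i/\pi_i$. For $\pi_i=0$, it reads $0\ge-p_iw_i$. In both cases equality requires $\pi_i=p_iw_i$. Sum over the rows and use $\sum_i\pi_i=\sum_ip_i$. ∎

*Proof of Lemma 3.2.* We have $w(x)=\frac14+\frac13(x+\frac32)^2>0$. The function $h(x)=\log w(x)-x+x^2/6$ has derivative

$$
h'(x)=\frac{1+2x/3}{w(x)}-\Big(1-\frac x3\Big)=\frac{x^3}{9\,w(x)} .
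$$

This has the sign of $x$, so $h(x)\ge h(0)=0$. ∎

### A.2 CONSISTENCY AND EXCESS RISK

*Proof of Theorem 4.1.* By linearity, $\mathcal R(p)=-\sum_i\pi_i\log p_i$. Subtracting the finite number $\mathcal R(\pi)$ gives (3). Likewise, taking expectations in $\sum_iq_i(Y)y_i=Y$ gives $\sum_i\pi_iy_i=\mathbb E[Y]$. For one-hot targets this says $P_\pi=P^*$.

If $p_i=0<\pi_i$ for some $i$, then $\varepsilon(p)=\infty$ and the bounds are immediate (for $D=0$, the left side of (4) is zero). So assume that $p_i>0$ whenever $\pi_i>0$.

**Consistency.** Take $w_i=1$. Then (1) gives $\varepsilon(p)\ge0$, and equality in every row of (7) forces $p=\pi$.

**Classification.** Take $w_i=P^*(C_i)/P_p(C_i)$, with $0/0=0$. Grouping the rows by class gives

$$
\sum_i\pi_i\log w_i=\mathrm{KL}(P^*\|P_p),\qquad \sum_ip_iw_i=1 .
$$

Thus (1) is exactly (5).

**Regression.** Let $v=\sum_i(\pi_i-p_i)y_i$. We may assume $v\ne0$, so that $D>0$. Put $s=2\|v\|_2/D$. The numbers $4\langle v,y_i\rangle/D^2$ differ pairwise by at most $2s$. Subtracting the midpoint of their range gives numbers $x_i$ with

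$$
|x_i|\le s,\qquad \sum_i(\pi_i-p_i)x_i=s^2,
$$

where the midpoint cancels because $\sum_i(\pi_i-p_i)=0$. Take $w_i=w(x_i)$. By (1) and (2),

$$
\varepsilon(p)\ \ge\ \sum_i\pi_i\Big(x_i-\frac{x_i^2}{6}\Big)-\sum_ip_i\Big(x_i+\frac{x_i^2}{3}\Big)
\ \ge\ s^2-\frac{s^2}{6}-\frac{s^2}{3}
\ =\ \frac{2\|v\|_2^2}{D^2}.
$$

This is (4). ∎

### A.3 VARIANCE-SENSITIVE TRANSFER

*Proof of Corollary 4.2.* Draw $Y$ and then a row $I$ from $q(Y)$. The target $y_I$ has law $F_\pi$, so $W_1(F_\pi,F^*)\le\epsilon_S$; this coupling is from the original paper. Also $V\le D^2/4$, since all targets lie within $D/2$ of one point. It remains to prove $W_1(F_p,F_\pi)^2\le2V\varepsilon(p)$.

If $V=0$, then $F_p=F_\pi$. We may therefore assume $V>0$ and $\varepsilon(p)<\infty$. Identify each law with its distribution function and set

$$
f_i=\int_{\min_jy_j}^{y_i}\operatorname{sign}\big(F_p(z)-F_\pi(z)\big)\,dz .
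$$

Because $\sum_i(\pi_i-p_i)\mathbf 1[y_i>z]=F_p(z)-F_\pi(z)$,

$$
\sum_i(\pi_i-p_i)f_i=\int|F_p-F_\pi|\,dz=W_1(F_p,F_\pi)=:W .
$$

Let $r=(\pi+2p)/3$. From $|f_i-f_j|\le|y_i-y_j|$ we get

$$
\operatorname{Var}_r(f)=\tfrac12\sum_{i,j}r_ir_j(f_i-f_j)^2\le V .
$$

Apply (1) and (2) with $w_i=w(x_i)$ and $x_i=(W/V)\big(f_i-\sum_jr_jf_j\big)$:

$$
\varepsilon(p)\ \ge\ \sum_i(\pi_i-p_i)x_i-\frac12\sum_ir_ix_i^2\ \ge\ \frac{W^2}{V}-\frac{W^2}{2V}=\frac{W^2}{2V}. \qquad ∎
$$

## B SCOPE AND LIMITATIONS

The constant in (4) cannot be improved. With targets $0,1$, $p=(\frac12,\frac12)$ and $\pi=(\frac12-\delta,\frac12+\delta)$, the squared error is $\delta^2$ and $\varepsilon(p)=2\delta^2+O(\delta^4)$.

The classical proofs of Pinsker's inequality are already short, so the saving over the best of them is a small number of steps, identified in Section 5. Like the original theorem, our result concerns population risk at a fixed context, without auxiliary losses. We do not revisit the original paper's Gaussian-teacher estimates or its separate Transformer construction (its Theorem 4.3).
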